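\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Xb}{\mathbb{X}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Risk-Averse Reinforcement Learning with Unknown Features\\
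and the Minimax Sample Complexity of Low-Rank MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study multipattern Markov decision processes with mini-batch risk measures in which the $d$ features of each stage are unknown, except that they belong to a finite class $\varPhi$. We prove that an $\varepsilon$-optimal policy can be learned in
$\Ot\big(NAH^4d\,\big(\sqrt{d\ln|\varPhi|}+\ln|\varPhi|\big)/\varepsilon^2\big)$
episodes, plus a term of order $1/\varepsilon$, where $A$ is the number of actions, $H$ is the horizon, and $N$ is the batch size. The case $N=1$ is online learning in a low-rank MDP, for which we prove a matching lower bound. This determines the minimax sample complexity of low-rank MDPs up to logarithmic factors, for small $\varepsilon$ and classes of at least polynomial size. It grows as $d^{3/2}$, strictly between the known lower and upper bounds, and as $H^4$, one power higher than with known features.
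\end{abstract}

\section{Introduction}

Let a finite-horizon Markov Decision Process (MDP) have a finite state space $\Xb$, a set $\Ab$ of $A$ actions, transition kernels $\Pb_h$, and costs $r_h:\Xb\times\Ab\to[0,1]$, where $h\in[1:H]=\{1,\dots,H\}$. Every episode starts at the same state $x_1$. We write $z=(x,a)$ for a state--action pair. The state space may be arbitrarily large, and none of our bounds depends on its size.

Policies are evaluated by a Markov risk measure. Ruszczy\'nski and Zhang \cite{RZ} proposed a learning model for this criterion. In it, the risk of a transition is computed from a batch of $N$ successor states, and it is a combination of $d$ unknown risk patterns, whose coefficients are \emph{known} features of the state--action pair. Their regret bound is $\Ot\big(d^{3/2}HN^{H-1}\sqrt K\big)$ after $K$ episodes. The features in their examples are designed by hand, whereas larger applications turn to learned representations \cite{PR}. We ask how many episodes are needed when the features have to be learned as well.

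This question presents three obstacles. First, a nested risk measure may give large weight to trajectories that are exponentially rare, and they must be found without knowing the features. Second, fitting a regression function with unknown features from a class $\varPhi$ costs $d+\ln|\varPhi|$ degrees of freedom, and transferring the fit to the state distribution of another policy costs a further factor of $d$. The optimal rate is below this product, so it cannot be reached by least squares followed by a change of measure. Third, a lower bound has to cover learners that inspect a state before deciding whether to experiment at it.

For expected-value problems with known features, polynomial bounds were obtained in \cite{Jin20}, and the optimal dependence on the horizon corresponds to $H^3/\varepsilon^2$ episodes \cite{Zhou21,He23}, as in tabular problems \cite{Azar17} and in linear games \cite{Li27}. With unknown features, the model is called a low-rank MDP. It has been studied with a class of candidate kernels \cite{FLAMBE,Uehara22,Cheng23}, and with a class of candidate features only \cite{Modi24,VoX}, which is our setting. In that setting, the best dependence on the rank that we know is $d(d+\ln|\varPhi|)$. It follows from \cite{GOLF}, which belongs to the line of general methods that includes \cite{OLIVE,Du21}. The lower bound of \cite{Cheng23} is of order $AH^3d/\varepsilon^2$ in our normalization. Thus, the dependence on $d$, $H$, and $|\varPhi|$ was undetermined even without risk.

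Markov risk measures were introduced in \cite{Rus10}, mini-batch risk forms in \cite{DR23}, and mini-batch transition risk mappings in \cite{RY23}. Regret bounds for nested risk measures under ordinary sampling of trajectories are exponential in the horizon \cite{LL23,Chen23}, and \cite{Chen23} shows that this is unavoidable for the iterated Average Value at Risk. The method of \cite{Lam23} uses nonlinear function approximation and repeated sampling of each transition. We know of no polynomial bound for multipattern problems with unknown features.

Our goal is to prove such a bound, with the leading term
\[
\frac{NAH^4\,d\,\big(\sqrt{d\ln|\varPhi|}+\ln|\varPhi|\big)}{\varepsilon^2},
\]
and to show that it is optimal for $N=1$. The exponent $3/2$ has a simple source: a $d$-dimensional model can be \emph{tested} at the price $\sqrt d$, and it has to be tested in $d$ places. Section \ref{s:risk} recalls the risk model and describes the simulation protocol. Section \ref{s:model} defines multipattern problems with unknown features. Section \ref{s:method} presents the method, explains its mechanism, and states the upper bound. Section \ref{s:betting} constructs a betting problem that gives the lower bound. The proofs are in the appendices.

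\section{Mini-batch risk measures and risk-averse dynamic programming}
\label{s:risk}

\subsection{The dynamic programming equations}

Let $\varPsi:\Rb^N\to\Rb$ be a known risk aggregator that is coherent in the sense of \cite{Artzner99}. Equivalently,
$\varPsi(v)=\max_{\xi\in\varXi}\xi^\top v$
for a closed convex set $\varXi$ of probability vectors. For a batch $Y=(Y^1,\dots,Y^N)$ of states and a function $V$ on $\Xb$, we write $V(Y)=(V(Y^1),\dots,V(Y^N))$. The mini-batch transition risk mapping is
\[
\sigma_h(z,V)=\Eb\big[\varPsi(V(Y))\big],\qquad Y^1,\dots,Y^N\ \text{independent with law }\Pb_h(z).
\]
For $N=1$ it is the conditional expectation. For $V\ge0$ we have $\sigma_h(z,V)\le N\,\Pb_h(z)V$. The value of a Markov policy $\pi$ and the optimal value satisfy
\[
V_h^\pi(x)=r_h(x,\pi_h(x))+\sigma_h\big((x,\pi_h(x)),V^\pi_{h+1}\big),\qquad
V_h^\star(x)=\min_{a\in\Ab}\big\{r_h(x,a)+\sigma_h\big((x,a),V^\star_{h+1}\big)\big\},
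\]
with $V^\pi_{H+1}=V^\star_{H+1}=0$; see \cite{Rus10}. The minimizers form an optimal policy $\pi^\star$. A policy is \emph{$\varepsilon$-optimal} if $V_1^\pi(x_1)\le V_1^\star(x_1)+\varepsilon$.

\subsection{Simulation}

When the learner takes an action at stage $h$, it observes $r_h(z_h)$ and one batch $Y$ drawn from $\Pb_h(z_h)$. The episode continues from a member of this batch. In \cite{RZ} that member is chosen uniformly. We let the learner choose it, which requires no additional observations. For $N=1$ there is no choice, and the protocol is ordinary online learning.

A \emph{behavior} $\beta$ consists of a Markov policy and of selection rules $Y\mapsto\xi_h(Y)\in\varXi$. It sets $x_{h+1}=Y^j$ with probability $\xi_{hj}(Y)$. The learner thus plays both sides of the game defined by the dual representation of risk, as in self-play \cite{BJ20}. We have
\begin{equation}
\label{select}
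\Eb_\beta\big[V(x_{h+1})\,\big|\,z_h\big]\le\sigma_h(z_h,V),
\end{equation}
with equality if $\xi_h$ is \emph{greedy for $V$}, that is, if $\xi_h(Y)^\top V(Y)=\varPsi(V(Y))$. By backward induction, a behavior with policy $\pi$ satisfies
\begin{equation}
\label{total-cost}
\Eb_\beta\sum_{h=1}^H r_h(z_h)\le V_1^\pi(x_1),
\end{equation}
with equality if every $\xi_h$ is greedy for $V^\pi_{h+1}$.

A \emph{probe of $\beta$ at stage $h$} is an episode that follows $\beta$ up to the pair $z_{h-1}$, selects $x_h$ uniformly from the batch, takes a uniformly distributed action $a_h$, and observes the cost and the batch at $z_h$. For $h=1$ it starts with the uniform action. We denote the law of $z_h$ in a probe by $\nu_h^\beta$, and the corresponding mean of a function $g$ by $\nu_h^\beta g$.

\section{Multipattern Markov decision processes with unknown features}
\label{s:model}

Let $\varPhi$ be a known finite class of maps $\varphi:\Xb\times\Ab\to\Rb^d$, and let $\Lc(\varphi)=\{\varphi(\cdot)^\top w:w\in\Rb^d\}$.

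\begin{definition}
\label{d:model}
{\rm The problem is a \emph{multipattern MDP with features in $\varPhi$} if for each $h\in[1:H]$ there is an unknown $\varphi_h\in\varPhi$ such that $r_h\in\Lc(\varphi_h)$ and $\sigma_h(\cdot,V)\in\Lc(\varphi_h)$ for all $V:\Xb\to\Rb$.}
\end{definition}

The model of \cite{RZ} satisfies this definition with $|\varPhi|=1$. We need neither norm bounds nor features in the simplex. For $N=1$, the condition on $\sigma_h$ means that $\Pb_h(z)=\varphi_h(z)^\top\mu_h$ for a vector $\mu_h$ of unknown signed measures. This is a low-rank MDP.

For $g:\Xb\times\Ab\to[0,1]$, let $g^\vee(x)=\max_ag(x,a)$, and define
\[
[\beta,g]_1=g^\vee(x_1),\qquad [\beta,g]_h=\Eb_\beta\,\sigma_{h-1}(z_{h-1},g^\vee),\quad h\ge2.
\]
These numbers lie in $[0,1]$. By \eqref{select} and the inequality $\sigma_{h-1}(z,g^\vee)\le N\,\Pb_{h-1}(z)g^\vee$,
\begin{equation}
\label{bracket}
\Eb_\beta\, g(z_h)\le[\beta,g]_h\le NA\,\nu_h^\beta g .
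\end{equation}
For $h\ge2$, Definition \ref{d:model} shows that $[\beta,g]_h$ is the scalar product of $\Eb_\beta\varphi_{h-1}(z_{h-1})$ and a vector that depends only on $g$. Hence, for every $h$, \emph{any matrix with the entries $[\beta_i,g_j]_h$ has rank at most $d$}.

\section{The method}
\label{s:method}

In this section and in Appendix \ref{s:upper}, the costs are divided by $H$, so that all values lie in $[0,1]$. The method has a confidence parameter $p\in(0,1)$ and an integer parameter $n$. We set
\begin{gather*}
\ell=\ln(2|\varPhi|/p),\qquad k=\lceil5d\log_2n\rceil+2,\qquad D=d\ln n+\ell,\\
B=c_1H^3NAk^2D,\qquad \theta^2=1/(2B^{11}),
\end{gather*}
and we require $n\ge2B^{11}$. The constants $c_0$ (used below) and $c_1$ are absolute and sufficiently large, and they are chosen in this order.

Let $\Fc$ be the set of all $[0,1]$-valued functions in $\bigcup_{\varphi\in\varPhi}\Lc(\varphi)$. For $f,f'\in\Fc$, define
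\[
\varDelta(f,f')=\frac{(f-f')^2}{f+f'+1/n},\qquad v(f,f')=\big(f'-(1-f)^2\big)_++\frac1H .
\]
The class $\Gc$ of \emph{error functions} consists of
\[
(f-f')^2,\qquad \varDelta(f,f'),\qquad \min\Big\{1,\frac{(f-f')^2}{\theta^2\,v(f'',f''')}\Big\},
\]
with $f,f',f'',f'''\in\Fc$. They take values in $[0,1]$.

\subsection{Exploration}

The first part of the method builds, for each stage, a list $\Bc_h$ of at most $k$ behaviors. Its aim is that the mean of any error function under any behavior be controlled by the \emph{Euclidean} norm of its means on the list. Such a list is a version of the volumetric spanner of \cite{HK16}; spanners were used for low-rank MDPs in \cite{VoX}. We construct it by optimistic elimination, as in \cite{OLIVE,GOLF}. Errors are measured by the triangular discrimination $\varDelta$, as in \cite{FK21}, which makes the cost of this part a lower-order term. Let
\[
n_0=\lfloor n/(Hk)\rfloor,\qquad \eta_0=c_0D/n_0,\qquad \eta_1=k\eta_0,\qquad \eta_2=1000H^2NA\,\eta_1 .
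\]

Each behavior under consideration is probed $n_0$ times at every stage, and $\widehat\Eb_h^\beta$ denotes the average over its probes at stage $h$. Averaging $\varPsi(g^\vee(Y))$ over the batches that these probes observe at $z_{h-1}$, we obtain an unbiased estimate $\widehat{[\beta,g]}_h$ of $[\beta,g]_h$. For $h=1$ we use the exact value. We set
\[
\widehat S_h(g)=\Big(\sum_{\beta\in\Bc_h}\big(\widehat{[\beta,g]}_h\big)^2\Big)^{1/2}.
\]
For $f,f'\in\Fc$ and $g\in\Fc\cup\Gc$, with $Y$ now denoting the batch observed at $z=z_h$, let
\[
\varGamma(f,f',g)=\frac{f(z)-f'(z)}{f(z)+f'(z)+1/n}\Big(\frac{f(z)+f'(z)}2-\varPsi\big(g^\vee(Y)\big)\Big).
\]
Our confidence set for the function $\sigma_h(\cdot,g^\vee)$ is
\[
\Cc_h(g)=\big\{f\in\Fc:\ \widehat\Eb_h^\beta\,\varGamma(f,f',g)\le\eta_0\ \text{ for all }f'\in\Fc,\ \beta\in\Bc_h\big\}.
\]
A \emph{chain} is a sequence $(f_1,\dots,f_h)$, $h\le H$, with $f_h\in\Gc$ and $f_j\in\Cc_j(f_{j+1})$ for $j<h$. A behavior is \emph{greedy} for the chain if its action maximizes $f_j(x_j,\cdot)$ for $j\le h$, and $\xi_j$ is greedy for $f_{j+1}^\vee$ for $j<h$.

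\begin{algorithm}[ht]
Choose any behavior, probe it $n_0$ times at every stage, and put it in all lists $\Bc_1,\dots,\Bc_H$\;
\While{some chain $(f_1,\dots,f_h)$ satisfies $f_1^\vee(x_1)>24\,\widehat S_h(f_h)+\eta_2$}{
Take a behavior $\beta$ greedy for this chain, and probe it $n_0$ times at every stage\;
\For{stage $j\leftarrow1$ \KwTo $H$}{
Append $\beta$ to $\Bc_j$ if $\widehat{[\beta,g]}_j>4\,\widehat S_j(g)+5\eta_1$ for some $g\in\Gc$\;
}
}
\caption{Construction of the Exploration Lists}
\label{a:explore}
\end{algorithm}

If a list would become longer than $k$, or if more than $Hk$ behaviors would be probed, we stop and return an arbitrary policy. With high probability this does not happen.

\subsection{Feature selection and value iteration}
\label{s:select}

The main statistical step is a procedure that we call \textsc{Select}. Its input is a vector $y$ of observations, a partition of the coordinates into groups, and subspaces $E_\varphi$, $\varphi\in\varPhi$, of dimension at most $d+1$. One of the subspaces contains the mean of $y$.

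We call a subspace \emph{$\kappa$-flat} if the diagonal entries of its orthogonal projector are at most $\kappa$. Its elements then satisfy $\|u\|_\infty\le\sqrt\kappa\,\|u\|$. A \emph{weight matrix} is a diagonal matrix with entries in $[0,1]$. We use the coherence-reducing reweighting lemma of \cite{Cohen15}: \emph{for every subspace $E$ and every $\kappa>0$, there is a weight matrix $W$ with at most $\dim(E)/\kappa$ diagonal entries different from $1$ such that $WE$ is $\kappa$-flat.} The weight matrices below are chosen by this lemma, without looking at $y$.

\begin{enumerate}
\item For each $\varphi$, choose $W_\varphi$ so that $W_\varphi E_\varphi$ is $B^{-10}$-flat. Let $\varPi_\varphi$ be the projector on this subspace.
\item For each ordered pair $(\varphi,\varphi')$, choose $W'$ so that $W'W_\varphi(E_\varphi+E_{\varphi'})$ is $B^{-6}$-flat, and set $W=W'W_\varphi$. Let $\varPi$ be the projector on this subspace, and let $M$ be $\varPi$ minus the projector on $WE_\varphi$. Compute
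\begin{equation}
\label{statistic}
T(\varphi,\varphi')=\|MWy\|^2-\sum_jM_{jj}\,\big(Wy-\varPi Wy\big)_j^2 .
\end{equation}
\item Let $\hat\varphi$ minimize $\max_{\varphi'}T(\varphi,\varphi')$. Return the fitted vector $\hat e=\varPi_{\hat\varphi}W_{\hat\varphi}\,y$.
\item If there are $q$ groups, return the set $J$ of the groups in which the diagonal entries of $\varPi_{\hat\varphi}$ sum to at most $2(d+1)/q$. It contains at least half of the groups.
\end{enumerate}

The statistic \eqref{statistic} estimates the part of the signal that $\varphi'$ explains and $\varphi$ does not. Its second term removes the contribution of the noise.

Algorithm \ref{a:backward} applies \textsc{Select} at each stage, with one group for each behavior. The groups in $J$ are finished, and the next round spends its whole budget on the remaining ones. This halving scheme is borrowed from collaborative learning \cite{Blum17}. The variance weights follow the idea of \cite{Zhou21}, with a substitute for the second moment that is linear in the features.

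For each $\beta\in\Bc_h$, we retain its probes and fitted values from the round in which it is finished. For two vectors $u,u'$ indexed by the retained probes, we define
\[
\dist(u,u')=\bigg(\sum_{\beta\in\Bc_h}\Big(\text{average of }\min\{(u_j-u'_j)^2,\theta^2\}\text{ over the retained probes $j$ of }\beta\Big)^2\bigg)^{1/4}.
\]
This is a monotone norm of the vector $\min\{|u-u'|,\theta\}$, so it satisfies the triangle inequality.

\begin{algorithm}[ht]
$\widehat V_{H+1}\leftarrow0$\;
\For{stage $h\leftarrow H$ \KwTo $1$}{
For a probe that observes the batch $Y$ at $z=z_h$, define the targets\\
$\qquad U=r_h(z)+\varPsi\big(\widehat V_{h+1}(Y)\big),\qquad U'=-\varPsi\big(-(1-\widehat V_{h+1}(Y))^2\big)$\;
Probe each $\beta\in\Bc_h$ at stage $h$, $\lfloor n/k\rfloor$ times (the pilot sample)\;
Let $\tilde f_h,\tilde m_h\in\Fc$ be the least squares fits of $U$ and $U'$, and set $v_h\leftarrow v(\tilde f_h,\tilde m_h)$\;
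$I\leftarrow\Bc_h$\;
\While{$I\ne\emptyset$}{
Make $\lfloor n/|I|\rfloor$ new probes of each $\beta\in I$ at stage $h$\;
Apply \textsc{Select} to the observations $\big(U-\tilde f_h(z)\big)/\sqrt{v_h(z)}$, where $E_\varphi$ is the restriction of $\big(\Lc(\varphi)+\Rb\tilde f_h\big)/\sqrt{v_h}$ to the probed pairs\;
Retain the probes and the fitted values $\hat e$ of the groups in $J$, and set $I\leftarrow I\setminus J$\;
}
$\hat f_h\leftarrow\argmin_{f\in\Fc}\dist\big((f-\tilde f_h)/\sqrt{v_h},\ \hat e\big)$\;
$\widehat Q_h\leftarrow\min\{\hat f_h,(H-h+1)/H\}$,\quad $\widehat V_h\leftarrow\min_a\widehat Q_h(\cdot,a)$,\quad $\hat\pi_h\leftarrow\argmin_a\widehat Q_h(\cdot,a)$\;
}
\caption{Risk-Averse Value Iteration with Feature Selection}
\label{a:backward}
\end{algorithm}

\subsection{The convergence mechanism}

We first describe the argument informally, omitting logarithms and writing $R=\sqrt{d\ell}+\ell$.

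Suppose $n$ probes are divided among $d$ behaviors, and let $\epsilon_i$ be the mean squared regression error under the $i$th of them. Least squares guarantees $\sum_i\epsilon_i\lesssim d(d+\ell)/n$. All of this error may fall on one behavior, which leads to the rate $d^2$.

The quality of a $d$-dimensional model, however, can be estimated more accurately than its coefficients. This is familiar from signal detection \cite{Baraud02} and from the estimation of explained variance \cite{KV18}, and it was used for model selection in contextual bandits in \cite{FKL19}. Here it means that the \emph{bias} of the selected features contributes only $dR/n$ to $\sum_i\epsilon_i$. The \emph{variance} still contributes $d^2/n$, but the projector shows where it falls: at least half of the behaviors receive a share of order $d/n$. After the halving rounds, every behavior has been served in this way, and
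\[
\Big(\sum_i\epsilon_i^2\Big)^{1/2}\lesssim\frac{dR}{n}+\sqrt d\cdot\frac dn\lesssim\frac{dR}n .
\]
The exploration lists turn this Euclidean norm into the bound $NAdR/n$ for every behavior. The variances along a trajectory sum to a constant, so the error in the value is of order $\sqrt{HNAdR/n}$, at the cost of about $Hn$ episodes. We state the result in the original units, with $r_h\in[0,1]$.

\begin{theorem}
\label{t:upper}
Let $p\in(0,1)$, $\varepsilon\in(0,H]$, and $\ell=\ln(2|\varPhi|/p)$. The parameter $n$ can be chosen so that, in every multipattern MDP with features in $\varPhi$, Algorithms \ref{a:explore} and \ref{a:backward} use
\[
\Ot\bigg(\frac{NAH^4\,d\,\big(\sqrt{d\ell}+\ell\big)}{\varepsilon^2}+\frac{\poly(d,A,H,N,\ell)}{\varepsilon}\bigg)
\]
episodes, and the policy $\hat\pi$ is $\varepsilon$-optimal with probability at least $1-p$. Here $\Ot$ hides powers of $\ln(2+dAHN\ell/\varepsilon)$.
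\end{theorem}

The proof is given in Appendix \ref{s:upper}. We add three remarks. The bound holds for every coherent aggregator, and it is polynomial in all parameters; for comparison, the regret bound of \cite{RZ}, with known features and uniform selection, corresponds to $d^3H^2N^{2H-2}/\varepsilon^2$ episodes. If the costs are known, they need not be linear in the features; see the end of the proof. Finally, the result concerns the number of episodes only. The algorithms search over function classes and are not computationally efficient, and we have not tried to reduce the large degree of the lower-order term.

\section{A lower bound from a sequential betting problem}
\label{s:betting}

We now take $N=1$ and return to the original units of cost.

\subsection{Problem formulation}

Let $d\ge1024$, $A\ge2$, $H\ge2\log_2d$, and $F\ge(dAH)^{10}$. Let $S=2^b$ satisfy $d/16<S\le d/8$, and set
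\[
G=\Big\lfloor\frac{H}{2(b+1)}\Big\rfloor,\qquad Q=SG(A-1),\qquad L=\lfloor F/Q\rfloor .
\]
The first $G(b+1)$ stages form $G$ blocks. In each block, the agent starts at the root of a binary tree and chooses one of $S$ rooms in $b$ moves; action $1$ goes left, and the other actions go right. On entering room $i$, it is at the state $(i,j,\omega)$. The labels $j\in[1:G]$ and
\[
\omega=\big((\iota_l,\tau_l)\big)_{l=1}^L\in\big([1:S]\times\{-1,1\}\big)^L
\]
are uniform and independent of each other and of the past.

In a room, action $1$ passes to the root of the next block. Each action $a\ge2$ places a \emph{bet} at the \emph{cell} $(i,j,a)$; a block has $Q$ cells. A bet has an outcome $y\in\{-1,1\}$, and it leads to an absorbing state, good if $y=1$ and bad otherwise. Passing in the last block produces such an outcome with mean zero. The bad state costs $1$ at each stage $h>H/2$, and there are no other costs. The expected total cost is therefore $\frac12\lceil H/2\rceil(1-\Eb y)$.

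A block is either inactive or active. In an inactive block, all bets have mean zero. An active block has a hidden cell $c$, a hidden index $l\in[1:L]$, and hidden signs $u:[1:S]\to\{-1,1\}$. A bet at $c$ has the mean $\gamma\,\tau_l\,u(\iota_l)$, where $\gamma>0$ is small, and the other bets have mean zero.

\subsection{The learning model}

For a cell $c$ and an index $l$, let $\varphi_{c,l}(z)$ be the unit vector that indicates the type of the pair $z$. There are $2S-1$ types for the moves to a node of the tree (including the root) or to a room, two for the absorbing states, $2S$ for the bets at $c$, classified by $(\iota_l,\tau_l)$, and one for all other bets. Their number is $4S+2\le d$. At the betting stage of an active block with the parameters $(c,l,u)$, the cost and the law of the next state depend only on this type. At all other stages we define the bets to have mean zero, and then any of the maps $\varphi_{c,l}$ can be used. Thus, Definition \ref{d:model} holds with $\varPhi=\{\varphi_{c,l}\}$, and $|\varPhi|\le F$.

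An episode contains at most one bet, there are $QG$ cells in all, and a good policy must know the hidden cells of many blocks. We show that testing one cell requires order $(\sqrt{S\ln L}+\ln L)/\gamma^2$ bets.

\begin{theorem}
\label{t:lower}
There is an absolute constant $c_2>0$ with the following property. Let $d,A,H,F$ be as above, and let $0<\varepsilon\le H/(640\sqrt d)$. Suppose an algorithm uses at most $K$ episodes and returns an $\varepsilon$-optimal policy with probability at least $0.99$ in every low-rank MDP with features in the above class $\varPhi$. Then
\[
K\ge c_2\,\frac{AH^4\,d\,\big(\sqrt{d\ln F}+\ln F\big)}{\varepsilon^2\ln^2d}.
\]
This holds even if the costs are known and the policy is randomized and history-dependent.
\end{theorem}

The proof is given in Appendix \ref{s:lower}. In the above range of parameters, and for $\varepsilon\le1/\poly(d,A,H,\ln F)$, the two theorems show that the minimax number of episodes for low-rank MDPs with at most $F$ candidate feature maps is
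\[
\widetilde\Theta\bigg(\frac{AH^4\big(d^{3/2}\sqrt{\ln F}+d\ln F\big)}{\varepsilon^2}\bigg).
\]
The fourth power of $H$ uses the freedom, usual in low-rank MDPs, to have a different member of $\varPhi$ at each stage. We do not claim that the factor $N$ in Theorem \ref{t:upper} is necessary.

\appendix

\section{Sample complexity analysis}
\label{s:upper}

The letter $C$ denotes absolute constants that do not depend on $c_1$. We set $t=\ell+2\ln n$ and $R=\sqrt{dt}+t$, and we note that $d+t\le B$.

We start with a uniform deviation bound. By a \emph{sample} we mean either the probes of one behavior at one stage made in one step of the method, or a whole pilot sample. There are fewer than $n$ samples. Given the past, each consists of $n'\le n$ independent observations. Let $\widehat\Eb$ be the average over a sample, and $\bar\Eb$ the mean under the average of the laws of its observations. Consider the following functions of an observation, for $f,f'\in\Fc$ and $g\in\Fc\cup\Gc$:
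\begin{equation}
\label{functions}
g(z),\quad \varPsi(g^\vee(Y)),\quad \varGamma(f,f',g),\quad (f(z)-U)^2-(f'(z)-U)^2,\quad (f(z)-U')^2-(f'(z)-U')^2 .
\end{equation}
The last two are used only in Algorithm \ref{a:backward}, where $U,U'\in[0,1]$.

\begin{lemma}
\label{l:uniform}
There is an event $\Ec$ of probability at least $1-p/2$ on which, for every sample and every function $\psi$ in \eqref{functions},
\[
\big|\widehat\Eb\psi-\bar\Eb\psi\big|\le C\Big(\sqrt{D\,\bar\Eb\psi^2/n'}+D/n'\Big).
\]
In particular, if $\bar\Eb\psi^2\le4\bar\Eb\psi$, which is the case when $0\le\psi\le1$, then
\begin{equation}
\label{relative}
\widehat\Eb\psi\le2\bar\Eb\psi+CD/n',\qquad \bar\Eb\psi\le2\widehat\Eb\psi+CD/n' .
\end{equation}
\end{lemma}
\begin{proof}
The set $\Fc$ is contained in the union of the unit balls of $|\varPhi|$ spaces of dimension at most $d$, equipped with the supremum norm. It therefore has an $\alpha$-net of size $|\varPhi|(3/\alpha)^d$ for each $\alpha\in(0,1)$. The functions \eqref{functions} take values in $[-1,1]$. Each depends on at most six members of $\Fc$, with a Lipschitz constant at most $n^C$, because $H\le n$ and $\theta^{-2}\le n$. They thus have a $1/n$-net of size $e^{CD}$. We apply Bernstein's inequality to the elements of the net, conditionally on the past, and take a union bound over the net and the samples. The inequality between the arithmetic and geometric means gives \eqref{relative}.
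\end{proof}

The next lemma is the usual determinant argument, in a form that needs no normalization of the features.

\begin{lemma}
\label{l:rank}
Let a $q\times q$ matrix $(m_{ij})$ have entries in $[0,1]$ and rank at most $d$. If $\eta>0$ and $m_{jj}^2\ge\eta^2+\sum_{i<j}m_{ij}^2$ for all $j$, then $2^q\le(1+qd/\eta^2)^d$.
\end{lemma}
\begin{proof}
Among the bases of the row space that consist of rows, choose one of maximal volume. By Cramer's rule, every row has coordinates in $[-1,1]$ in this basis. Hence $m_{ij}=a_i^\top b_j$ with $a_i,b_j\in\Rb^d$ of squared norm at most $d$. Let $\varLambda_j=(\eta^2/d)I+\sum_{i<j}a_ia_i^\top$. Then
\[
0<b_j^\top\varLambda_jb_j\le m_{jj}^2\le\big(a_j^\top\varLambda_j^{-1}a_j\big)\big(b_j^\top\varLambda_jb_j\big),
\]
and thus $\det\varLambda_{j+1}\ge2\det\varLambda_j$. On the other hand, $\det\varLambda_{q+1}\le(\tr\varLambda_{q+1}/d)^d\le(\eta^2/d+q)^d$.
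\end{proof}

\begin{lemma}
\label{l:explore}
On the event $\Ec$, Algorithm \ref{a:explore} ends normally after at most $Hn$ episodes, and for every stage $h$, every behavior $\beta$, and every $g\in\Gc$,
\begin{equation}
\label{spanner}
\Eb_\beta\,g(z_h)\le48NA\Big(\sum_{\beta'\in\Bc_h}\big(\nu_h^{\beta'}g\big)^2\Big)^{1/2}+\frac Bn .
\end{equation}
\end{lemma}
\begin{proof}
We first examine the confidence sets. Let $g\in\Fc\cup\Gc$ and $f^\circ=\sigma_h(\cdot,g^\vee)\in\Fc$. Given $z$, the variable $\varPsi(g^\vee(Y))\in[0,1]$ has the mean $f^\circ(z)$. Therefore $\varGamma(f,f^\circ,g)$ has the conditional mean $\frac12\varDelta(f,f^\circ)$. Since $(a-b)^2\le a+b$ on $[0,1]^2$, its conditional second moment is at most $\frac32\varDelta(f,f^\circ)$. For a sufficiently large $c_0$, \eqref{relative} gives
\[
\widehat\Eb_h^\beta\,\varGamma(f,f^\circ,g)\ge\tfrac14\nu_h^\beta\varDelta(f,f^\circ)-\eta_0
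\]
for all $f\in\Fc$ and all probed $\beta$. The function $\varGamma$ is antisymmetric in its first two arguments. Consequently,
\begin{equation}
\label{confidence}
f^\circ\in\Cc_h(g),\qquad\text{and}\qquad \nu_h^\beta\varDelta(f,f^\circ)\le8\eta_0\quad\text{for all }f\in\Cc_h(g),\ \beta\in\Bc_h .
\end{equation}
Let $S_h(g)$ be defined as $\widehat S_h(g)$, with the exact values $[\beta,g]_h$. By \eqref{relative}, each of the numbers $[\beta,g]_h$ and $\widehat{[\beta,g]}_h$ is at most twice the other plus $\eta_0$. While $|\Bc_h|\le k$, the same is true of $S_h(g)$ and $\widehat S_h(g)$, with $\eta_1$ in place of $\eta_0$.

Next, we bound the lengths of the lists. If $\beta$ is appended to $\Bc_j$ because of a function $g$, then
\[
[\beta,g]_j>2\widehat S_j(g)+2\eta_1\ge S_j(g)+\eta_1 .
\]
The first $q\le k$ appended behaviors and their functions thus form a matrix that satisfies Lemma \ref{l:rank} with $\eta=1/n\le\eta_1$. Hence $2^q\le(1+qdn^2)^d\le n^{5d}$ and $q\le k-2$. No list reaches the length $k$.

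We claim that every iteration extends some list. Suppose, to the contrary, that the greedy behavior $\beta$ of the chosen chain is appended nowhere. Then, by \eqref{bracket},
\begin{equation}
\label{not-added}
\Eb_\beta\,g(z_j)\le8\widehat S_j(g)+11\eta_1\qquad\text{for all }j\text{ and all }g\in\Gc .
\end{equation}
For $j<h$, let $f_j^\circ=\sigma_j(\cdot,f_{j+1}^\vee)$ and $\varDelta_j=\varDelta(f_j,f_j^\circ)\in\Gc$. By \eqref{bracket} and \eqref{confidence}, $S_j(\varDelta_j)\le8NA\eta_1$. Thus $\widehat S_j(\varDelta_j)\le17NA\eta_1$, and \eqref{not-added} gives $\Eb_\beta\varDelta_j(z_j)\le147NA\eta_1$. The inequality $f_j-f_j^\circ\le\frac1{4H}(f_j+f_j^\circ+1/n)+H\varDelta_j$ implies
\[
f_j\le(1+1/H)f_j^\circ+2H\varDelta_j+1/n .
\]
As $\beta$ is greedy, $f_1(z_1)=f_1^\vee(x_1)$ and $\Eb_\beta f_j^\circ(z_j)=\Eb_\beta f_{j+1}(z_{j+1})$. Iterating, and using $(1+1/H)^H\le3$ and \eqref{not-added}, we obtain
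\[
f_1^\vee(x_1)\le3\Big(\Eb_\beta f_h(z_h)+294H^2NA\eta_1+H/n\Big)\le24\,\widehat S_h(f_h)+\eta_2 .
\]
This contradicts the choice of the chain. It follows that at most $Hk$ behaviors are probed, in at most $H^2kn_0\le Hn$ episodes.

Finally, let $g\in\Gc$. By \eqref{confidence}, the functions $f_h=g$ and $f_j=\sigma_j(\cdot,f_{j+1}^\vee)$, $j<h$, form a chain. By \eqref{select} and the stopping rule, every behavior satisfies
\[
\Eb_\beta\,g(z_h)\le f_1^\vee(x_1)\le24\,\widehat S_h(g)+\eta_2\le48\,S_h(g)+2\eta_2 .
\]
For a sufficiently large $c_1$ we have $2\eta_2\le B/n$, and \eqref{bracket} yields \eqref{spanner}.
\end{proof}

The following lemma is the source of the exponent $3/2$. For a vector $u$ whose coordinates are divided into groups $u_{(i)}$, and for a set $J$ of groups, we write
$\|u\|_J=\big(\sum_{i\in J}\|u_{(i)}\|^4\big)^{1/4}$. This seminorm is bounded by the Euclidean norm $\|u\|$.

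\begin{lemma}
\label{l:select}
Let $y=e+\zeta$ have $q$ groups of coordinates, where $e\in E_{\varphi^\star}$ for some $\varphi^\star\in\varPhi$, and the variables $\zeta_j$ are independent and centered. Suppose that
\begin{equation}
\label{noise}
\|e\|\le B,\qquad |\zeta_j|\le B\ \text{ for all }j,\qquad \sum_j\big(\Eb\zeta_j^2-1\big)_+\le B .
\end{equation}
Then, with probability at least $1-C|\varPhi|\exp(-t)$, there is a set $O$ of at most $2B^{11}$ coordinates such that the output $(\hat e,J)$ of \textsc{Select} satisfies
\[
\big\|(\hat e-e)\mathbf 1_{O^c}\big\|_J^2\le C\big(R+d/\sqrt q\big).
\]
\end{lemma}
\begin{proof}
We use two known inequalities.
\begin{itemize}
\item Talagrand's inequality \cite[Thm.~4]{Massart00}. Let $Z=\sup_u|\sum_ju_j\chi_j|$, where the $\chi_j$ are independent and centered, and $u$ ranges over a set of vectors such that $|u_j\chi_j|\le b$ and $\Var(\sum_ju_j\chi_j)\le s^2$. Then $Z\le2\,\Eb Z+C(s\sqrt t+bt)$ with probability at least $1-\exp(-t)$.
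\item The decoupling inequality \cite[Thm.~1]{PM95}. If $\chi$ has independent coordinates and $\chi'$ is an independent copy, then for every matrix $M$ and every $s>0$,
\[
\Pb\Big\{\Big|\sum_{i\ne j}M_{ij}\chi_i\chi_j\Big|\ge s\Big\}\le C\,\Pb\Big\{C\Big|\sum_{i\ne j}M_{ij}\chi_i\chi'_j\Big|\ge s\Big\}.
\]
\end{itemize}
In this proof, ``with high probability'' means with probability at least $1-C\exp(-t)$.

\emph{Step 1: the noise in a flat subspace.}
Let $\chi=W\zeta$ for a fixed weight matrix $W$; it inherits the properties of $\zeta$ in \eqref{noise}. Let $\varPi$ project on a fixed $B^{-6}$-flat subspace of dimension at most $2d+2$. For $u$ in this subspace with $\|u\|\le1$,
\begin{equation}
\label{moments}
|u_j\chi_j|\le B^{-2},\qquad \Eb(u^\top\chi)^2\le1+B^{-5}\le2,\qquad \Eb(u^\top\chi)^4\le12+2B^{-4}\le16 .
\end{equation}
A seminorm $\|\cdot\|'\le\|\cdot\|$ is a supremum of linear functionals of norm at most $1$. Since $t\le B$, Talagrand's inequality shows that with high probability
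\begin{equation}
\label{seminorm}
\|\varPi\chi\|'\le2\,\Eb\|\varPi\chi\|'+C\sqrt t .
\end{equation}
In particular, for a fixed $u$ in the subspace, with high probability
\begin{equation}
\label{two-bounds}
\|\varPi\chi\|\le C\sqrt{d+t},\qquad |u^\top\chi|\le C\sqrt t\,\|u\| .
\end{equation}

\emph{Step 2: the test statistic.}
Consider a pair $(\varphi,\varphi')$ one of whose members is $\varphi^\star$, with its matrices $W$, $\varPi$, and $M$. Let $\chi=W\zeta$. The matrix $M$ is the projector on the orthogonal complement of $WE_\varphi$ in the range of $\varPi$. Hence $M_{jj}\le B^{-6}$ and $\tr M\le d+1\le B$. As $We$ lies in the range of $\varPi$, the number $b=\|MWe\|$ is the distance from $We$ to $WE_\varphi$, and $Wy-\varPi Wy=\chi-\varPi\chi$. Substitution into \eqref{statistic} gives
\[
T(\varphi,\varphi')=b^2+2(MWe)^\top\chi+\sum_{i\ne j}M_{ij}\chi_i\chi_j+\sum_jM_{jj}\big(2\chi_j(\varPi\chi)_j-(\varPi\chi)_j^2\big).
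\]
We bound the absolute values of the last three terms, with high probability. By \eqref{two-bounds}, the first is at most $Cb\sqrt t$. Flatness and \eqref{two-bounds} give $\|\varPi\chi\|_\infty\le CB^{-5/2}$, so the third is at most $C$. The decoupled version of the second is
\[
(M\chi')^\top\chi-\sum_jM_{jj}\chi_j\chi'_j .
\]
Applying \eqref{two-bounds} to $\chi'$, and then to $\chi$ given $\chi'$, we get $|(M\chi')^\top\chi|\le C\sqrt{t(d+t)}\le CR$. By Hoeffding's inequality, the diagonal sum is at most $B^2\big(2t\sum_jM_{jj}^2\big)^{1/2}\le\sqrt2$ in absolute value. The decoupling inequality now yields
\begin{equation}
\label{test}
|T(\varphi,\varphi')-b^2|\le C\big(b\sqrt t+R\big).
\end{equation}
We take a union bound over the at most $2|\varPhi|$ pairs. For $\varphi=\varphi^\star$ we have $b=0$. Therefore $T(\hat\varphi,\varphi^\star)\le\max_{\varphi'}T(\varphi^\star,\varphi')\le CR$, and \eqref{test} shows that the pair $(\hat\varphi,\varphi^\star)$ has $b^2\le CR$.

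\emph{Step 3: the bias.}
Write $W_1=W_{\hat\varphi}$ and $\varPi_1=\varPi_{\hat\varphi}$. Let $W'$ and $b$ correspond to the pair $(\hat\varphi,\varphi^\star)$. The matrix $W'$ differs from the identity on a set $O'$ of at most $2B^7$ coordinates. Let $O$ consist of $O'$ and of the coordinates on which $W_1$ differs from the identity. Then $|O|\le2B^7+B^{11}\le2B^{11}$.

Choose $u\in W_1E_{\hat\varphi}$ so that $W'u$ is the projection of $W'W_1e$ on $W'W_1E_{\hat\varphi}$, and let $\rho=W_1e-u$. Then $\|W'\rho\|=b$ and $\|W'u\|\le B$. The flatness of $W_1E_{\hat\varphi}$ gives
\[
\|u\|^2\le\|W'u\|^2+|O'|B^{-10}\|u\|^2\le B^2+\tfrac14\|u\|^2 .
\]
Thus $\|u\|\le2B$ and $\|\rho\|\le3B$. The columns of $\varPi_1$ indexed by $O'$ form a matrix of squared Frobenius norm at most $|O'|B^{-10}\le2B^{-3}$. Consequently,
\[
\|\varPi_1\rho\|\le\|W'\rho\|+\|\varPi_1(I-W')\rho\|\le b+3 .
\]
We have $\hat e=u+\varPi_1\rho+\varPi_1W_1\zeta$. Outside $O$, we also have $e=u+\rho$ and $\rho=W'\rho$. Hence
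\begin{equation}
\label{bias}
\big\|(\hat e-e)\mathbf 1_{O^c}\big\|_J\le2b+3+\|\varPi_1W_1\zeta\|_J .
\end{equation}

\emph{Step 4: the variance.}
Fix $\varphi\in\varPhi$, and let $\chi=W_\varphi\zeta$. Let $\lambda_i$ be the sum of the diagonal entries of $\varPi_\varphi$ in group $i$, and let $J_\varphi=\{i:\lambda_i\le2(d+1)/q\}$. The $j$th row of $\varPi_\varphi$ lies in its range and has the squared norm $(\varPi_\varphi)_{jj}$. By \eqref{moments} and Minkowski's inequality, $\Eb\|(\varPi_\varphi\chi)_{(i)}\|^4\le16\lambda_i^2$. Since $\sum_i\lambda_i\le d+1$,
\[
\Eb\|\varPi_\varphi\chi\|_{J_\varphi}^4\le32(d+1)^2/q .
\]
By \eqref{seminorm}, with high probability $\|\varPi_\varphi\chi\|_{J_\varphi}^2\le C(d/\sqrt q+t)$. After a union bound over $\varphi$, this applies to $\hat\varphi$, and \eqref{bias} completes the proof.
\end{proof}

We turn to Algorithm \ref{a:backward}. The conditional means of its targets are
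\[
f_h=r_h+\sigma_h(\cdot,\widehat V_{h+1}),\qquad m_h=-\sigma_h\big(\cdot,-(1-\widehat V_{h+1})^2\big).
\]
Both lie in $\Fc\cap\Lc(\varphi_h)$, and $f_h\le(H-h+1)/H$. By Jensen's inequality,
\[
\big(1-\varPsi(\widehat V_{h+1}(Y))\big)^2=\min_{\xi\in\varXi}\big(\xi^\top(1-\widehat V_{h+1}(Y))\big)^2\le\min_{\xi\in\varXi}\xi^\top\big(1-\widehat V_{h+1}(Y)\big)^2=U',
\]
where the square of a vector is taken componentwise. As $\sigma_h(z,\widehat V_{h+1})\le f_h(z)\le1$, it follows that
\[
\Var(U\,|\,z)\le s_h(z),\qquad\text{where } s_h=m_h-(1-f_h)^2 .
\]
With $\delta_h=|\tilde m_h-m_h|+2|\tilde f_h-f_h|$, the weights satisfy
\begin{equation}
\label{weights}
|v_h-1/H-s_h|\le\delta_h .
\end{equation}

\begin{lemma}
\label{l:regression}
With probability at least $1-p$, for every stage $h$ and every behavior $\beta$,
\[
\Eb_\beta\,\delta_h(z_h)\le\frac1H,\qquad
\Eb_\beta\min\Big\{\theta^2,\frac{(\hat f_h-f_h)^2}{v_h}(z_h)\Big\}\le X,\qquad\text{where } X=\frac{CNAkR}{n}.
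\]
\end{lemma}
\begin{proof}
We work on the event $\Ec$. The excess loss $\psi=(f-U)^2-(f_h-U)^2$ satisfies $\bar\Eb\psi=\bar\Eb(f-f_h)^2$ and $\bar\Eb\psi^2\le4\bar\Eb\psi$. Its average over the pilot sample is nonpositive for $f=\tilde f_h$. The same argument applies to $\tilde m_h$, and \eqref{relative} yields
\begin{equation}
\label{pilot}
\nu_h^\beta(\tilde f_h-f_h)^2+\nu_h^\beta(\tilde m_h-m_h)^2\le CkD/n,\qquad\beta\in\Bc_h .
\end{equation}
By \eqref{spanner}, $\Eb_\beta\,\delta_h(z_h)^2\le CB/n\le H^{-2}$ for every behavior. This is the first assertion.

Consider a round of the inner loop, and condition on the past and on its probed pairs $z^j$. The input of \textsc{Select} is $e+\zeta$, where $e$ is the restriction of $(f_h-\tilde f_h)/\sqrt{v_h}$, which lies in $E_{\varphi_h}$. The variables $\zeta_j$ are independent and centered, and $|\zeta_j|\le\sqrt H$. By \eqref{weights} and $v_h\ge1/H$,
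\[
\Eb\zeta_j^2\le\frac{s_h(z^j)}{v_h(z^j)}\le1+\big(H\delta_h(z^j)-1\big)_+\le1+H^2\delta_h(z^j)^2,\qquad e_j^2\le H\delta_h(z^j)^2 .
\]
Thus \eqref{noise} holds whenever $H^2\sum_j\delta_h(z^j)^2\le B$. This condition is determined by the past and the probed pairs. It holds on $\Ec$, because \eqref{pilot} and \eqref{relative} give $\sum_j\delta_h(z^j)^2\le CkD$. There are at most $n$ rounds in all stages together. The probability that $\Ec$ occurs and the conclusion of Lemma \ref{l:select} fails in some round is therefore at most $Cn|\varPhi|\exp(-t)\le p/2$. We exclude this event.

In a round with the active set $I$, each group has at least $n/(2|I|)$ probes, and $\theta^2|O|\le1$. By Lemma \ref{l:select}, the Euclidean norm over $\beta\in J$ of the group averages of $\min\{(\hat e_j-e_j)^2,\theta^2\}$ is at most $C\big(|I|R+d\sqrt{|I|}\big)/n$. The sizes $|I|\le k$ decrease geometrically, and $d\sqrt k\le k\sqrt d\le kR$. Hence $\dist(e,\hat e)^2\le CkR/n$, where $e$ and $\hat e$ now range over all retained probes. The function $f_h$ is feasible in the definition of $\hat f_h$. By the triangle inequality,
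\[
\dist\big(\hat f_h/\sqrt{v_h},\ f_h/\sqrt{v_h}\big)^2\le CkR/n .
\]
Let $g=\min\{1,(\hat f_h-f_h)^2/(\theta^2v_h)\}\in\Gc$. Applying \eqref{relative} to each retained sample, we obtain
\[
\theta^2\Big(\sum_{\beta\in\Bc_h}\big(\nu_h^\beta g\big)^2\Big)^{1/2}\le\frac{CkR}n+\frac{C\theta^2k^{3/2}D}{n}\le\frac{CkR}{n}.
\]
We multiply \eqref{spanner} by $\theta^2$ and use $\theta^2B\le1$ to get the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Suppose the conclusion of Lemma \ref{l:regression} holds. Along a trajectory, let
\[
\epsilon_h=\widehat Q_h(z_h)-f_h(z_h),\qquad \alpha_h=\widehat Q_h(z_h)-\widehat V_h(x_h)\ge0,
\]
and define $\varSigma_\beta=\Eb_\beta\sum_h|\epsilon_h|$. Then
\begin{equation}
\label{bellman}
\widehat V_h(x_h)=r_h(z_h)+\sigma_h(z_h,\widehat V_{h+1})+\epsilon_h-\alpha_h .
\end{equation}

We use two behaviors. The behavior $\beta_1$ has the policy $\hat\pi$ and selection rules greedy for $V^{\hat\pi}_{h+1}$. Under it $\alpha_h=0$, and \eqref{select}, \eqref{total-cost}, and \eqref{bellman} give $\widehat V_1(x_1)\ge V_1^{\hat\pi}(x_1)-\varSigma_{\beta_1}$. The behavior $\beta_2$ has the policy $\pi^\star$ and selection rules greedy for $\widehat V_{h+1}$. The same three relations give
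\[
0\le\widehat V_1(x_1)\le V_1^\star(x_1)+\varSigma_{\beta_2}-\Eb_{\beta_2}\sum_h\alpha_h .
\]
Therefore,
\begin{equation}
\label{gap}
V_1^{\hat\pi}(x_1)-V_1^\star(x_1)\le\varSigma_{\beta_1}+\varSigma_{\beta_2},
\end{equation}
and $\Eb_\beta\sum_h\alpha_h\le1+\varSigma_\beta$ for both $\beta\in\{\beta_1,\beta_2\}$.

We now bound the total variance under these two behaviors. Applying \eqref{select} to $-(1-\widehat V_{h+1})^2$, we get
$m_h(z_h)\le\Eb_\beta\big[(1-\widehat V_{h+1}(x_{h+1}))^2\,\big|\,z_h\big]$.
Moreover, $(1-f_h(z_h))^2\ge(1-\widehat V_h(x_h))^2-2\alpha_h-2|\epsilon_h|$. The squares telescope in the sum of the $s_h(z_h)$. With \eqref{weights} and Lemma \ref{l:regression}, this yields
\begin{equation}
\label{total-variance}
\Eb_\beta\sum_hv_h(z_h)\le2+\Eb_\beta\sum_hs_h(z_h)\le3+2\,\Eb_\beta\sum_h\big(\alpha_h+|\epsilon_h|\big)\le5+4\varSigma_\beta .
\end{equation}
The truncation in $\widehat Q_h$ does not increase the error, so $|\epsilon_h|\le|\hat f_h-f_h|(z_h)\le1$. If $g_h=\min\{\theta^2,(\hat f_h-f_h)^2/v_h\}$, then $|\epsilon_h|\le\sqrt{v_hg_h}+g_h/\theta^2$ at $z_h$. By the Cauchy--Schwarz inequality,
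\[
\varSigma_\beta\le\sqrt{(5+4\varSigma_\beta)HX}+HX/\theta^2,\qquad\text{whence}\qquad \varSigma_\beta\le C\big(\sqrt{HX}+B^{11}HX\big).
\]

In the original units, \eqref{gap} becomes
\[
V_1^{\hat\pi}(x_1)-V_1^\star(x_1)\le C\sqrt{\frac{NAH^3kR}{n}}+\frac{CB^{11}NAH^2kR}{n}.
\]
Here $k\le Cd\ln n$, $R\le C(\sqrt{d\ell}+\ell)\ln n$, and $B$ is bounded by a polynomial in $d,A,H,N,\ell$, and $\ln n$. The right-hand side is thus at most $\varepsilon$, and $n\ge2B^{11}$, for some
\[
n=\Ot\Big(NAH^3d\big(\sqrt{d\ell}+\ell\big)/\varepsilon^2+\poly(d,A,H,N,\ell)/\varepsilon\Big).
\]
The two algorithms use at most $Hn(3+\log_2k)$ episodes, which proves the theorem.
\end{proof}

If the costs are known but not linear in the features, we omit $r_h$ from $U$ and from $f_h$, and we add it to $\hat f_h$ in the definition of $\widehat Q_h$. Then $\epsilon_h=(\widehat Q_h-r_h-f_h)(z_h)$. As the normalized costs are at most $1/H$, the constant $5$ in \eqref{total-variance} becomes $7$, and nothing else changes.

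\section{Analysis of the betting problem}
\label{s:lower}

We use the notation of Section \ref{s:betting} and set
\[
\gamma=\frac{128\,\varepsilon}H,\quad \lambda=\frac{\ln L}{8S},\quad \varkappa=\max\{\sqrt\lambda,\lambda\},\quad
n_1=\Big\lfloor\frac{\varkappa}{\gamma^2}\Big\rfloor,\quad n_2=\frac{Sn_1}2,\quad K=\Big\lfloor\frac{QGn_2}{64}\Big\rfloor .
\]
The assumptions of Theorem \ref{t:lower} imply that
\begin{equation}
\label{sizes}
Q\ge64,\qquad L\ge F^{4/5}\ge(dAH)^8,\qquad QGS\le L^{1/4},\qquad K\ge n_2\ge n_1\ge12\ln(LS).
\end{equation}
For the last inequality, note that $\gamma^2\le1/(200S)$, so $\varkappa/\gamma^2\ge25\ln L$. Furthermore, $G\ge H/(4\log_2d)$, and $S\varkappa$ is of order $\sqrt{d\ln F}+\ln F$. Thus $K$ is at least of the order stated in the theorem, and it is enough to show that every algorithm using exactly $K$ episodes fails.

We draw the blocks independently. Each is active with probability $1/2$, and its parameters $(c,l,u)$ are uniform. For a block $g$, let $P_{g,0}$ be the law of the experiment given that $g$ is inactive. Let $P_{g,c}$ be its law given that $g$ is active with the hidden cell $c$. Let $P'_{g,c}$ be the modification of $P_{g,c}$ in which all bets at this cell after the first $n_2$ have mean zero. We denote the total variation distance by $\TV$.

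The learner sees $\omega$ before it bets. If it knew $l$, it could bet only at a single value of $\iota_l$ and detect the bias quickly. The following lemma uses a truncated second moment to show that it cannot do this for many indices $l$ at once.

\begin{lemma}
\label{l:detect}
For every block $g$ and every cell $c$, we have $\TV(P_{g,0},P'_{g,c})\le1/16$.
\end{lemma}
\begin{proof}
All expectations are taken under $P_{g,0}$. For each episode $t\in[1:K]$, we draw the label $\omega^t=((\iota_l^t,\tau_l^t))_l$ of block $g$, whether or not that block is reached. Let $\Hc_t$ be generated by the random seed of the algorithm, the parameters of the other blocks, the first $t$ episodes, and $\omega^1,\dots,\omega^t$. Let $I_t$ indicate that episode $t$ contains one of the first $n_2$ bets at the cell $c$ of block $g$, and let $y_t$ be the outcome of that episode. For a given index $l$, the likelihood ratio on $\Hc_t$ is the martingale
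\[
\varLambda_l^t=2^{-S}\sum_u\prod_{t'\le t}\big(1+\gamma I_{t'}y_{t'}\tau_l^{t'}u(\iota_l^{t'})\big).
\]
Its increments have the form
\begin{equation}
\label{increment}
\varLambda_l^t-\varLambda_l^{t-1}=\gamma I_ty_t\,\varLambda_l^{t-1}\,\tau_l^t\,\bar u_l^{t-1}(\iota_l^t),
\end{equation}
where $\bar u_l^{t-1}:[1:S]\to[-1,1]$, the posterior mean of $u$, is $\Hc_{t-1}$-measurable.

We say that $l$ is \emph{saturated} at time $t$ if $n_1$ of the episodes $t'\le t$ with $I_{t'}=1$ share the same value of $\iota_l^{t'}$. Let $T_l$ be the first time at which $l$ is saturated or $\varLambda_l^t\ge L^{1/4}$, with $T_l=\infty$ if there is none. Define $Z_l=\varLambda_l^{\min\{T_l,K\}}\le2L^{1/4}$. By optional stopping, $\Eb|\varLambda_l^K-Z_l|\le2\,\Eb[Z_l;T_l\le K]$. Therefore,
\begin{equation}
\label{tv}
2\TV(P_{g,0},P'_{g,c})\le\Eb\Big|\frac1L\sum_lZ_l-1\Big|+\frac2L\sum_l\Eb\big[Z_l;Z_l\ge L^{1/4}\big]+4L^{-3/4}\,\Eb[\varTheta],
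\end{equation}
where $\varTheta$ is the number of indices saturated at time $K$. We bound the three terms in turn.

The average of the stopped martingales is a martingale. In the square of its increment, given by \eqref{increment}, we use $I_ty_t^2\le1$. Given $\Hc_{t-1}$ and all $\iota_l^t$, the signs $\tau_l^t$ are independent and centered, and $\varLambda_l^{t-1}<L^{1/4}$ when $T_l\ge t$. Each increment thus has a second moment at most $\gamma^2L^{-1/2}$. By \eqref{sizes}, $K\gamma^2\le QGS\varkappa\le L^{1/4}(1+\ln L)$. The first term of \eqref{tv} is therefore at most $L^{-1/8}\sqrt{1+\ln L}$.

For the second term, fix $l$. Up to time $\min\{T_l,K\}$, the experiment can be generated from a table of signs with $S$ rows and $n_1$ columns. When $I_t=1$, we take the next unused entry of row $\iota_l^t$ and multiply it by $\tau_l^t$ to obtain $y_t$. Under $P_{g,0}$ the entries are independent and centered. Under the alternative with the parameters $(l,u)$, they are independent, and those in row $\iota$ have the mean $\gamma u(\iota)$. Hence $Z_l$ is a conditional expectation of the likelihood ratio of the whole table, averaged over $u$. By Jensen's inequality,
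\[
\Eb Z_l^2\le\Big(\tfrac12(1+\gamma^2)^{n_1}+\tfrac12(1-\gamma^2)^{n_1}\Big)^S\le(\cosh\varkappa)^S\le\exp\big(S\min\{\varkappa^2,\varkappa\}\big)=L^{1/8}.
\]
The second term of \eqref{tv} is thus at most $2L^{-1/8}$.

For the third term, fix a set of $n_2$ episodes, an index $l$, and a value $\iota$. The number of these episodes with $\iota_l^t=\iota$ is binomial with the mean $n_1/2$. By Chernoff's bound, it reaches $n_1$ with probability at most $e^{-n_1/6}$, and such events are independent for different $l$. Let $w=\lceil24K/n_1\rceil$, so that $w\le L^{1/4}$. The episodes with $I_t=1$ are contained in some set of $n_2$ episodes. A union bound over these sets, the indices, and the values gives
\[
\Pb\{\varTheta\ge w\}\le2^K(LS)^we^{-wn_1/6}\le2^Ke^{-wn_1/12}\le e^{-K}\le1/L .
\]
Hence $\Eb[\varTheta]\le w+1\le2L^{1/4}$, and the third term is at most $8L^{-1/2}$.

Since $L^{1/8}\ge2048$, the three terms sum to less than $1/8$.
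\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Let $n_{g,c}$ be the number of bets at the cell $c$ of block $g$ during learning. The laws $P_{g,c}$ and $P'_{g,c}$ coincide on the event $\{n_{g,c}\le n_2\}$. By Lemma \ref{l:detect},
\[
\TV(P_{g,0},P_{g,c})\le P_{g,0}\{n_{g,c}>n_2\}+\tfrac1{16}.
\]
Let $\Eb$ now denote the expectation under the prior, and let $\Eb_{g,0}$ correspond to $P_{g,0}$. For nonnegative variables, $\Eb_{g,0}\le2\,\Eb$. Each episode contains at most one bet, so $\sum_{g,c}n_{g,c}\le K$. Markov's inequality yields
\begin{equation}
\label{average-tv}
\frac1{QG}\sum_{g,c}\TV(P_{g,0},P_{g,c})\le\frac{2K}{QGn_2}+\frac1{16}\le\frac3{32}.
\end{equation}

Let $q_g(c)$ be the probability that the returned policy bets at the cell $c$ of block $g$. It is determined by the policy alone, because the transitions preceding a bet do not depend on the hidden parameters. We have $\sum_{g,c}q_g(c)\le1$. Also $q_g(c)\le1/G$, because the label $j$ is uniform. The mean outcome of the returned policy is at most $\gamma\sum_{g\text{ active}}q_g(c_g)$, where $c_g$ is the hidden cell of block $g$. By \eqref{average-tv},
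\[
\Eb\sum_{g\text{ active}}q_g(c_g)\le\frac1{2Q}\sum_{g,c}\Big(\Eb_{g,0}\,q_g(c)+\frac1G\TV(P_{g,0},P_{g,c})\Big)\le\frac1Q+\frac3{64}\le\frac1{16}.
\]

A policy that knows the parameters can go to the room of the hidden cell in each active block, and bet if and only if the mean of the bet is $+\gamma$. This happens with probability $1/(2G)$ in each active block that it reaches. If $G_1$ blocks are active, its mean outcome is
\[
\gamma\Big(1-\big(1-\tfrac1{2G}\big)^{G_1}\Big)\ge\frac{\gamma\,G_1}{4G},
\]
and the right-hand side has the prior mean $\gamma/8$.

The difference between the optimal mean outcome and that of the returned policy thus lies in $[0,2\gamma]$ and has an expectation of at least $\gamma/16$. It exceeds $\gamma/32$ with probability at least $1/64$. In that case, the cost of the returned policy exceeds the optimal cost by more than $\frac H4\cdot\frac\gamma{32}=\varepsilon$. For some value of the hidden parameters, the algorithm therefore fails with probability at least $1/64>0.01$.
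\end{proof}

\end{document}
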